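# Generalization Error Bounds for Optimization Algorithms via a Single Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Empirical Risk Minimization (R-ERM) is usually solved only approximately, so one needs risk bounds for the iterates of an optimizer. The main theorem of Meng, Wang, Chen, Wang, Ma and Liu bounds the expected excess risk of an iterate by its convergence error and the stability of the exact minimizer. In this paper, we give a short, self-contained proof. Its only probabilistic step deletes one training point and integrates over it, with no ghost sample and no estimate of pairwise covariances. The proof also corrects a constant. The theorem was printed with the factor $L^2/(2n)+6L\gamma\beta_1$, and we show that it is false in that form. Under the same hypotheses we prove it with $L^2/n+3L\gamma\beta_1$, where the coefficient of $L^2/n$ is optimal. This implies the printed inequality whenever $n\gamma\beta_1\ge L/6$, which for the usual stability constant of kernel R-ERM means $\lambda\le3\gamma$.

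## 1 Introduction

A model trained by R-ERM is in practice the $T$-th iterate of an algorithm such as gradient descent (GD) or one of its stochastic variants. Convergence analysis says how close this iterate is to the exact minimizer, and stability says how well the exact minimizer generalizes. Meng et al. (2017, Theorem 3.1) combined the two into a bound on the expected excess risk of the iterate, for convex, Lipschitz and smooth losses.

The difficult part of their theorem is the mean square distance between the population and empirical gradients at the exact minimizer. They control it by adapting Lemmas 9 and 25 of Bousquet and Elisseeff (2002). Those lemmas expand a square into products of losses and compare the products by exchanging training points with ghost points.

The shortest alternative we know is the weak-correlation argument of Feldman and Vondrák (2018), as streamlined by Bousquet, Klochkov and Zhivotovskiy (2020). It builds centered surrogates by resampling, compares their sum with the quantity of interest, and checks that they have bounded differences. It then expands the square and bounds each off-diagonal term by replacing two coordinates. Lei (2023) proves a bound of this type for gradients, and Nguyen-Cung and Nguyen (2026) treat all moments in Hilbert space. This line of work gives a second moment that is quadratic in the stability parameter. The theorem of Meng et al. needs only a linear dependence, and for that the whole construction can be dropped.

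We obtain the following results.

(1) We prove the theorem, with a corrected constant and no added hypothesis, by one leave-one-out computation (Theorem 3.1). This computation replaces both lemmas of Meng et al. and the results of Bousquet and Elisseeff behind them.

(2) We recover the printed constant under a mild condition (Corollary 3.2). For a penalized minimizer with $\lambda\le\gamma/4$, we give a second derivation that needs no probabilistic argument about gradients (Corollary 3.3).

(3) We show that the printed constant fails in general, and that our coefficient of $L^2/n$ cannot be lowered (Proposition 4.1). The correction changes the bound by a factor of at most $\sqrt2$ in one term, so it affects no rate.

The expansion around the exact minimizer is that of Meng et al., and the leave-one-out bound on the expected gap is classical (see Bousquet and Elisseeff 2002). Pairing a sum with one of its summands and then decoupling that summand is a familiar device from Stein's method (see Chatterjee 2007). Our contribution is to show that, used with a deleted point, this device proves the whole theorem.

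## 2 Preliminaries

In this section, we fix the setting and recall the facts about smooth functions that we use.

### 2.1 R-ERM and its Stability

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from $\mathcal P$, and let $S^{\setminus j}$ be $S$ with $z_j$ deleted. Models $f$ lie in a real Hilbert space $\mathcal F$. Write

$$R(f)=\mathbb E_z\,l(f,z),\qquad R_S(f)=\frac1n\sum_{j=1}^n l(f,z_j),\qquad R_S^r(f)=R_S(f)+\lambda\|f\|^2 .$$

Each $l(\cdot,z)$ is convex, $L$-Lipschitz and $\gamma$-smooth, meaning that its gradient is $\gamma$-Lipschitz. The averages $R$ and $R_S$ inherit these properties, and $\nabla R(f)=\mathbb E_z\nabla l(f,z)$ by dominated convergence. Since a variance is at most a second moment,

$$\sigma^2:=\sup_f\ \mathbb E_z\|\nabla l(f,z)-\nabla R(f)\|^2\le L^2 .$$

As in the proof of Meng et al., $L$ and $\gamma$ refer to the norm of $\mathcal F$. Constants stated for the prediction $f(x)$ carry over unchanged when the kernel satisfies $k(x,x)\le1$. They become $LK$ and $\gamma K^2$ when $k(x,x)\le K^2$. Also as there, the minimizers named below are assumed to exist, all maps are measurable, and the expected risks and errors are finite.

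Let $\mathcal F_c=\{f:\|f\|^2\le c\}$, and let $u$ minimize $R$ over $\mathcal F_c$. Let $v$ be the exact R-ERM solution on $S$, and $v_j$ the solution on $S^{\setminus j}$. Meng et al. denote $u$ and $v$ by $f^*_{\mathcal F_c}$ and $f^*_{S,\mathcal F_c}$.

**Definition 2.1 (Stability).** R-ERM has *uniform loss stability* $\beta_0$ and *output stability* $\beta_1$ if, for all $S$, $j$ and $z$,

$$|l(v,z)-l(v_j,z)|\le\beta_0,\qquad \|v-v_j\|\le\beta_1 .$$

In their Eq. (10), Meng et al. identify the *penalized* minimizer, that of $R_S^r$ over $\mathcal F$, with the *constrained* minimizer, that of $R_S$ over $\mathcal F_c$. Our main proof uses only the consequence

$$R_S(v)\le R_S(u). \tag{1}$$

Without this identification, a penalized minimizer still satisfies $R_S(v)\le R_S^r(u)\le R_S(u)+\lambda c$. All our upper bounds then hold with $\lambda c$ added.

### 2.2 Optimization Algorithms

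Let $f_T$ be the output of an arbitrary, possibly randomized, algorithm after $T$ iterations. Its convergence errors are

$$\rho_0(T)=R_S(f_T)-R_S(v),\qquad \rho_1(T)=\|f_T-v\|^2 .$$

The symbol $\mathbb E$ averages over both the sample and the algorithm.

We use two textbook facts about a convex $\gamma$-smooth function $\phi$ on a Hilbert space (Bauschke and Combettes 2011, Theorem 18.15, together with the tangent inequality for convex functions). The first is

$$0\le\phi(f+d)-\phi(f)-\langle\nabla\phi(f),d\rangle\le\tfrac\gamma2\|d\|^2. \tag{2}$$

The second is that $g=\nabla\phi(f+d)-\nabla\phi(f)$ satisfies $\|g\|^2\le\gamma\langle g,d\rangle$, or equivalently $\|g-\frac\gamma2d\|\le\frac\gamma2\|d\|$. Two vectors in this ball are at distance at most $\gamma\|d\|$. Hence *the difference of two convex $\gamma$-smooth functions is $\gamma$-smooth*.

The second fact only improves a constant. Using the obvious smoothness bound $2\gamma$ instead would turn our $3L\gamma\beta_1$ into the $6L\gamma\beta_1$ of Meng et al.

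## 3 Generalization Analysis

In this section, we first express the generalization error through the gap between the two risks. We then prove the main bound and specialize it.

### 3.1 Generalization Error and its Decomposition

Let $f^*$ minimize $R$ over all predictors. The generalization error is $\mathcal E=R(f_T)-R(f^*)$, and the approximation error is $\mathcal E_{app}=R(u)-R(f^*)$. Define the functions

$$e_j=R-l(\cdot,z_j),\qquad G=R-R_S=\frac1n\sum_{j=1}^n e_j .$$

They are $\gamma$-smooth by Section 2.2, and $\|\nabla G\|\le2L$.

We have $R(f_T)=G(f_T)+\rho_0(T)+R_S(v)$. By (1), $\mathbb ER_S(v)\le\mathbb ER_S(u)=R(u)$. Therefore

$$\mathbb E\,\mathcal E\le\mathcal E_{app}+\mathbb E\rho_0(T)+\mathbb E\,G(f_T). \tag{3}$$

### 3.2 Expected Generalization Bounds for Convex Case

For $V\ge0$, put

$$\mathcal B(V)=\mathcal E_{app}+2\beta_0+\mathbb E\rho_0(T)+\frac\gamma2\,\mathbb E\rho_1(T)+\sqrt{V\,\mathbb E\rho_1(T)} .$$

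The inequality printed in Theorem 3.1 of Meng et al. is

$$\mathbb E\,\mathcal E\le\mathcal B\Big(\frac{L^2}{2n}+6L\gamma\beta_1\Big). \tag{4}$$

**Theorem 3.1.** *Suppose that the loss is convex, $L$-Lipschitz and $\gamma$-smooth, and that R-ERM has stabilities $\beta_0$ and $\beta_1$. Then every optimization algorithm satisfies*

$$\mathbb E\,\mathcal E\le\mathcal B\Big(\frac{\sigma^2}{n}+3L\gamma\beta_1\Big)\le\mathcal B\Big(\frac{L^2}{n}+3L\gamma\beta_1\Big).$$

The idea is to expand only one factor of the squared gradient:

$$G(v)=\frac1n\sum_{j=1}^n e_j(v),\qquad \|\nabla G(v)\|^2=\frac1n\sum_{j=1}^n\langle\nabla G(v),\nabla e_j(v)\rangle. \tag{5}$$

Both sums have a single index, so both can be handled by replacing $v$ with $v_j$ throughout the $j$-th term.

**Proof.**

*Step 1: delete one point.* Let $X_j=\nabla e_j(v_j)$, and condition on $S^{\setminus j}$. This fixes $v_j$, so $e_j(v_j)$ and $X_j$ have conditional mean zero, and $\mathbb E\|X_j\|^2\le\sigma^2$. It also fixes the vector $\nabla G(v_j)-X_j/n=\frac1n\sum_{i\ne j}\nabla e_i(v_j)$. Hence

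$$\mathbb E\,e_j(v_j)=0,\qquad \mathbb E\langle\nabla G(v_j),X_j\rangle=\frac1n\,\mathbb E\|X_j\|^2\le\frac{\sigma^2}n .$$

By stability and smoothness, $e_j(v)-e_j(v_j)\le2\beta_0$ and

$$
\begin{aligned}
\langle\nabla G(v),\nabla e_j(v)\rangle-\langle\nabla G(v_j),X_j\rangle
&=\langle\nabla G(v),\nabla e_j(v)-X_j\rangle+\langle\nabla G(v)-\nabla G(v_j),X_j\rangle\\
&\le2L\gamma\beta_1+\gamma\beta_1\|X_j\| .
\end{aligned}
$$

Take expectations, use $\mathbb E\|X_j\|\le\sigma\le L$, and average over $j$. By (5),

$$\mathbb E\,G(v)\le2\beta_0,\qquad \mathbb E\|\nabla G(v)\|^2\le\frac{\sigma^2}n+3L\gamma\beta_1. \tag{6}$$

*Step 2: expand around $v$.* The upper bound in (2) for $R$ and the lower bound in (2) for $R_S$ give

$$G(f_T)\le G(v)+\langle\nabla G(v),f_T-v\rangle+\frac\gamma2\rho_1(T).$$

Insert this in (3), and apply the Cauchy–Schwarz inequality and the first bound in (6):

$$\mathbb E\,\mathcal E\le\mathcal B\big(\mathbb E\|\nabla G(v)\|^2\big). \tag{7}$$

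The second bound in (6) completes the proof. $\square$

We now turn to the printed constant.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, inequality (4) holds if $\sigma^2\le L^2/2$ or if $n\gamma\beta_1\ge L/6$.*

**Proof.** In either case, $\sigma^2/n\le L^2/(2n)+3L\gamma\beta_1$. $\square$

For kernel regularization, Meng et al. use the stability constant of Bousquet and Elisseeff, which is $\beta_1=L/(2\lambda n)$ in our normalization. With this value, the second condition reads $\lambda\le3\gamma$. Throughout that range, Theorem 3.1 is at least as strong as (4).

For a penalized minimizer, the first-order optimality condition lets us skip the gradient computation in Step 1. The resulting bound holds for any valid $\beta_1$.

**Corollary 3.3.** *Under the assumptions of Theorem 3.1, suppose that $v$ minimizes $R_S^r$ over $\mathcal F$, with $\lambda>0$. Then*

$$\mathbb E\,\mathcal E\le\mathcal B\big(4(\gamma+2\lambda)\min\{\beta_0,L\beta_1\}\big).$$

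*In particular, (4) holds if $\lambda\le\gamma/4$, even without its term $L^2/(2n)$.*

**Proof.** Let $F=R+\lambda\|\cdot\|^2=G+R_S^r$, which is convex and $(\gamma+2\lambda)$-smooth. Optimality of $v$ gives $\nabla F(v)=\nabla G(v)$ and $\mathbb ER_S^r(v)\le\inf F$. Apply (2) to $F$ at $v$, with $d=-\nabla F(v)/(\gamma+2\lambda)$, and take expectations:

$$\mathbb E\|\nabla G(v)\|^2\le2(\gamma+2\lambda)\big(\mathbb EF(v)-\inf F\big)\le2(\gamma+2\lambda)\,\mathbb E\,G(v).$$

Since $L\beta_1$ is also a valid loss stability constant, the first bound in (6) gives $\mathbb EG(v)\le2\min\{\beta_0,L\beta_1\}$. Now use (7). $\square$

Both ingredients of this last argument are known. Shalev-Shwartz et al. (2010) bound expected suboptimality by stability. Srebro, Sridharan and Tewari (2010) bound squared gradients by function values in a stability analysis.

## 4 Optimality of the Constant

In this section, we explain why (4) needs a condition. The factor $1/2$ comes from the term $M^2/(2n)$ in Lemma 9 of Bousquet and Elisseeff, which concerns functions with values in $[0,M]$. Meng et al. apply it to the derivative of the loss with $M=L$. However, even a scalar derivative can range over $[-L,L]$.

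Suppose that the gradients at each $f$ do lie in a set of diameter $L$. Then, for independent $z$ and $z'$,

$$\sigma^2=\sup_f\tfrac12\,\mathbb E\|\nabla l(f,z)-\nabla l(f,z')\|^2\le L^2/2,$$

and Corollary 3.2 gives (4). In general, the inequality itself fails.

**Proposition 4.1.** *Let $0\le\theta<1$. The assumptions of Theorem 3.1 do not imply*

$$\mathbb E\,\mathcal E\le\mathcal B\Big(\frac{\theta L^2}n+6L\gamma\beta_1\Big). \tag{8}$$

*There are counterexamples with nonnegative losses of each of the following kinds.*

*(a) The model $v$ is both a penalized and a constrained minimizer, and $f_T$ is a GD iterate.*

*(b) The model $v$ is the constrained minimizer, $f_T\in\mathcal F_c$ is a projected GD iterate, and (8) fails for every sufficiently large $n$.*

Part (a) satisfies the identification made by Meng et al. literally. Part (b) shows that the failure is not caused by a small sample or by a negative $\rho_0(T)$. Both examples are given in the appendix.

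## 5 Conclusion

We have derived the expected generalization bound of Meng et al. by deleting one training point and expanding around the exact minimizer. The proof halves the coefficient of $L\gamma\beta_1$ and gives the optimal coefficient of $L^2/n$, which is $1$ rather than $1/2$. We have not addressed their separate high-probability and nonconvex theorems. Nor does our argument recover the quadratic dependence on stability that the longer pairwise arguments provide.

## 6 Appendices

Both examples use a shifted Huber loss. Let $H(s)=\gamma s^2/2$ for $|s|\le1/\gamma$, and $H(s)=|s|-1/(2\gamma)$ otherwise. For $r>0$, set

$$\varphi(s)=H(s-r-1/\gamma),\qquad l(f,(x,y))=\varphi(y\langle f,x\rangle),$$

where $\|x\|=|y|=1$. This loss is nonnegative, convex, $1$-Lipschitz and $\gamma$-smooth, both in the prediction and in $f$. For $s\le r$ we have $\varphi(s)=C-s$, where $C=r+1/(2\gamma)$. We take $L=c=1$. In each example the instance space has two equally likely points.

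### 6.1 Proof of Proposition 4.1(a)

Take $\mathcal F=\mathbb R$, $x=1$, $y=\pm1$, $n=2$ and $\lambda=1/2$. Fix $t>0$ and let $r=t+2$. The mean label $m\in\{-1,0,1\}$ satisfies $\mathbb Em^2=1/2$.

On $[-r,r]$ we have $R(f)=C$ and $R_S(f)=C-mf$. By convexity, $C$ is the global minimum of $R$, and $v=m$ is the global minimizer of $R_S^r$. The same $v$ minimizes $R_S$ on $\mathcal F_c=[-1,1]$. After a deletion, the minimizer is the remaining label, so $\beta_0=\beta_1=1$ are valid.

One GD step on $R_S^r$ from $0$, with step size $1+t$, gives $f_T=(1+t)m$. Thus

$$\mathcal E=\mathcal E_{app}=0,\qquad \mathbb E\rho_0(T)=-t/2,\qquad \mathbb E\rho_1(T)=t^2/2 .$$

Inequality (8) would say

$$0\le2-\frac t2+\frac{\gamma t^2}4+\frac t2\sqrt{\theta+12\gamma}.$$

This is false if $t>4/(1-\sqrt\theta)$ and $\gamma$ is small enough. For the printed value $\theta=1/2$, the choice $t=20$ and $\gamma=10^{-3}$ makes the right side less than $-0.7$. $\square$

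### 6.2 Proof of Proposition 4.1(b)

Choose $\sqrt\theta<b<1$, and put $a=\sqrt{1-b^2}$ and $q=b/a$. Take $\mathcal F=\mathbb R^2$, $y=1$, $x=(a,\pm b)$ and $r=2$. The mean $m$ of the $n\ge2$ signs satisfies $\mathbb Em^2=1/n$ and $\mathbb Em^4\le3/n^2$. On the unit disc $\mathcal F_c$,

$$R(f)=C-\langle f,(a,0)\rangle,\qquad R_S(f)=C-\langle f,(a,bm)\rangle .$$

Let $p(s)=(1,s)/\sqrt{1+s^2}$, which is a $1$-Lipschitz curve. Then $u=p(0)$ and $v=p(qm)$. Deleting a point changes $m$ by at most $2/n$, so $\beta_0=\beta_1=2q/n$ are valid.

Fix $t>0$ and let $\eta=(q+t)/b$. One projected GD step on $R_S$ from $(1-\eta a,0)$, with step size $\eta$, gives $f_T=p((q+t)m)$. Hence $\rho_0(T)\ge0$ and $\rho_1(T)\le t^2m^2$. Moreover,

$$
\begin{aligned}
\mathcal E-\mathcal E_{app}-\rho_0(T)&=G(f_T)+R_S(v)-R(u)\\
&=\frac{b(q+t)m^2}{\sqrt{1+(q+t)^2m^2}}+a-\sqrt{a^2+b^2m^2}\\
&=b\Big(t+\frac q2\Big)m^2+O(m^4),
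\end{aligned}
$$

where the implied constant depends only on $b$ and $t$. Take expectations and multiply by $n$. If (8) held for infinitely many $n$, letting $n\to\infty$ would give

$$b\Big(t+\frac q2\Big)\le4q+\frac{\gamma t^2}2+t\sqrt{\theta+12\gamma q}.$$

This is false if $t>4q/(b-\sqrt\theta)$ and $\gamma$ is small enough. $\square$
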